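\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\FIXPa}{\mathsf{FIXP}_a}
\newcommand{\one}{\mathbf 1}
\newcommand{\calB}{\mathcal B}
\newcommand{\calP}{\mathcal P}

\title{Common-Scale Properness Across Information Sets\\ Is Hard in Two-Player Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Properness requires costlier mistakes to be infinitely less likely. In
two-player zero-sum game trees with perfect recall, it can be achieved in
polynomial time if the mistakes compared are complete plans, or actions at
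a single information set. We prove that it becomes hard when actions at
different information sets are compared on a common payoff scale.
With ex ante costs, approximating such an equilibrium is $\PPAD$-hard if
both players' actions are ranked together, and $\CLS$-hard if each player's
actions are ranked separately. Two binary moves per player suffice, whereas
one move per player allows an exact polynomial-time algorithm. With costs
conditioned on reaching the information set, the problem is
$\FIXPa$-complete already for noisy signaling games with binary actions.
It is then as hard as approximating a Nash equilibrium of a three-player
general-sum game, and irrational probabilities can be unavoidable. The
conditional version remains $\PPAD$-hard if only costs differing by more
than a given factor are ranked. The general problem in which each
information set's costs may be rescaled without bound is left open.
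\end{abstract}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Actions that are compared} & \textbf{Ex ante costs} & \textbf{Conditional costs}\\
\midrule
Those at one information set & Polynomial time~\cite{G26} & Polynomial time~\cite{G26}\\
All actions of one player & $\CLS$-hard (Theorem~\ref{thm:ante}) & $\FIXPa$-complete (Theorem~\ref{thm:cond})\\
All actions of both players & $\PPAD$-hard (Theorem~\ref{thm:ante}) & $\FIXPa$-complete (Theorem~\ref{thm:cond})\\
\bottomrule
\end{tabular}
\caption{The complexity of approximating an equilibrium with cost-ranked
mistakes in explicit two-player zero-sum trees with perfect recall. The
last two rows are proved here.}
\label{tab:main}
\end{table}

\section{Introduction}

A player who observes a blunder must decide what it reveals. Selten's
perfect equilibrium~\cite{S75} allows any explanation generated by small
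trembles. Myerson~\cite{M78} added the principle that cheap mistakes are far
more common than expensive ones. In two-player zero-sum games, such
refinements have so far been computationally free: perfect, quasi-perfect,
quasi-proper, and normal-form proper equilibria can all be found in time
polynomial in the tree. Ganzfried~\cite{G26} recently added extensive-form
proper equilibrium, which applies Myerson's principle separately at each
information set.

That concept does not compare mistakes made at different information sets.
Yet these are the comparisons that an observer needs. To interpret an
unexpected bet, one asks which \emph{hand} was most likely to make it, and
different hands are different information sets. In a tree with two actions
everywhere, extensive-form properness adds nothing to perfection. It is
therefore natural to rank a player's actions throughout the tree. Since the
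two players of a zero-sum game are paid in the same currency, one can also
rank the actions of both together. This last requirement is the extended
properness of Milgrom and Mollner~\cite{MM21}, applied to the agent normal
form with all scaling factors equal.

Equilibria with these properties always exist. We ask whether the zero-sum
structure still makes them easy to find. Table~\ref{tab:main} shows that it
does not, under standard complexity assumptions. The answer is negative
whether a mistake is priced before the game begins or at the moment it is
made.

\paragraph{Contributions.}
(i) For ex ante costs, we show that a player's trembling hand can act as a
separate member of that player's team. The ranking steers trembles toward
the cheapest errors, while the player's earlier choices respond to those
trembles. Two players with perfect recall can thereby simulate two teams
whose members randomize independently. This gives $\PPAD$-hardness, and a
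one-sided version gives $\CLS$-hardness.
(ii) For conditional costs, we show that Bayes' rule and the ranking
together perform exact division. Zero-sum signaling games can then encode
the Nash equilibria of arbitrary three-player games.
(iii) We place all four problems in $\FIXPa$, and solve the ex ante problems
in polynomial time when each player moves at most once.

\section{Complexity Results for Related Refinements}

Polynomial-time algorithms for zero-sum trees are known for normal-form
proper~\cite{MS08,Z26}, quasi-perfect~\cite{MS10}, extensive-form
perfect~\cite{FG17}, quasi-proper~\cite{HL21}, and extensive-form proper
equilibrium~\cite{G26}. Anagnostides et al.~\cite{A25} summarize this
literature by observing that the usual refinements leave two-player
zero-sum games in $\mathsf P$. Zhang et al.~\cite{Z26} prove that finding a
proper equilibrium is $\mathsf{NP}$-hard in polytope games. Their instances
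have identical interests and general strategy polytopes. Ours are explicit
zero-sum trees with perfect recall.

Milgrom and Mollner~\cite{MM21} compare the losses of different players
after multiplying each player's loss by a positive constant; see Garc\'{\i}a
Jurado~\cite{GJ89} for an earlier strengthening of properness. Milgrom and
Mollner accept a profile if \emph{some} choice of constants supports it. Our
ex ante lower bounds fix the constants, and do not apply when an algorithm
may choose them freely.

Our reductions start from four known hard problems, stated below as
Facts~\ref{fact:team}--\ref{fact:pure}. The most recent is the
$\PPAD$-hardness of two-team zero-sum games, due to Anagnostides, Panageas,
Sandholm, and Yan~\cite{APSY26}; see also Bernasconi and
Castiglioni~\cite{BC26} on min-max optimization with product constraints.
Balancing probability among blocks of actions by an adversary is a standard
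device~\cite{DGP09}, although here the blocks belong to both players. The
upper bounds adapt existing methods: the perturbation argument
of~\cite{EHMS14,HL18}, and the permutahedra and stable bases
of~\cite{KM86,FGS18,G26}. The main new steps are
Lemmas~\ref{lem:sim}, \ref{lem:team}, and~\ref{lem:signal}.

\section{Game Model and Ranked Mistakes}

Throughout, $\Gamma$ is an explicit two-player zero-sum game tree with
perfect recall, rational payoffs, and positive rational chance
probabilities. An \emph{action} is a pair $m=(h,a)$, where $a$ is available
at information set $h$. Let $N$ be the number of actions, and let $b(m)$ be
the probability that a behavioral profile $b$ assigns to $a$ at $h$. Write
$V_h(a;b)$ for the expected payoff of the owner of $h$ when $a$ is played at
$h$ and $b$ is followed everywhere else. For completely mixed $b$, the
\emph{ex ante cost} and the \emph{conditional cost} of $m$ are
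\[
 L(m;b)=\max_{a'}V_h(a';b)-V_h(a;b),\qquad
 C(m;b)=\frac{L(m;b)}{\Pr_b[h\text{ is reached}]}.
\]

\begin{definition}[Properness across information sets]\label{def:proper}
Fix a cost $c\in\{L,C\}$ and $0<\eps<1$. A completely mixed profile $b$ is
\emph{globally $\eps$-proper} if all actions $m,m'$ satisfy
\begin{equation}\label{eq:rank}
 c(m;b)>c(m';b)\quad\Longrightarrow\quad b(m)\le\eps\, b(m').
\end{equation}
It is \emph{playerwise $\eps$-proper} if~\eqref{eq:rank} holds whenever
$m,m'$ belong to the same player. A \emph{globally} (or \emph{playerwise})
\emph{proper equilibrium} is a limit of such profiles $b^k$ with
$\eps_k\downarrow0$.
\end{definition}

Imposing~\eqref{eq:rank} only within information sets gives extensive-form
properness, for either cost. Thus globally proper implies playerwise proper,
which implies extensive-form proper. For $K\ge1$, we obtain the weaker
notion of a \emph{$K$-coarse} playerwise proper equilibrium by replacing the
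hypothesis of~\eqref{eq:rank} with $c(m;b)>K\,c(m';b)$. Every information
set has an action of cost zero, so all these definitions imply
\begin{equation}\label{eq:perfect}
 L(m;b^k)>0\quad\Longrightarrow\quad b^k(m)\le\eps_k .
\end{equation}

To \emph{approximate} an equilibrium is to output, given $\Gamma$ and a
rational $\delta>0$ in binary, a rational vector within $\ell_\infty$
distance $\delta$ of one. The class $\FIXPa$ consists of the problems
reducible to approximating, in this sense, a fixed point of a Brouwer map
given by a circuit over $\{+,-,\times,/,\max,\min\}$~\cite{EY10}. Recall
that $\CLS\subseteq\PPAD\subseteq\FIXPa$.

\begin{theorem}[Ex ante costs]\label{thm:ante}
Consider ex ante costs and games with two actions at each information set,
in which each player moves at most twice on any path.
\begin{enumerate}
\item[(a)] Approximating a globally proper equilibrium is $\PPAD$-hard, even
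for inverse-polynomial $\delta$.
\item[(b)] Approximating a playerwise proper equilibrium is $\CLS$-hard.
\end{enumerate}
\end{theorem}

In a \emph{binary signaling game}, chance privately assigns a type to
player~1, who takes one of two actions. Depending on the type and action,
chance then either ends the game or sends a signal. Player~2 sees only the
signal and takes one of two actions.

\begin{theorem}[Conditional costs]\label{thm:cond}
Consider conditional costs and zero-sum binary signaling games.
\begin{enumerate}
\item[(a)] Approximating a playerwise or a globally proper equilibrium is
$\FIXPa$-complete.
\item[(b)] For each integer $d\ge1$, some such game has an action played
with probability $2^{-1/d}$ in every playerwise proper equilibrium.
\item[(c)] For each rational $K\ge1$, approximating a $K$-coarse playerwise
proper equilibrium within $\delta=(4K)^{-4}/4$ is $\PPAD$-hard. The
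reduction is also polynomial in the bit length of $K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
For either cost, globally and playerwise proper equilibria exist, and
approximating one is in $\FIXPa$. If each player moves at most once on any
path, an exact rational globally proper equilibrium for ex ante costs can be
computed in polynomial time.
\end{theorem}

\section{Perturbations That Rank All Actions}

Write $\clip(t)=\max\{0,\min\{1,t\}\}$. For $z\in[0,1]$, the equation
$z=\clip(z+g)$ says that $z=1$ if $g>0$ and $z=0$ if $g<0$.

\begin{lemma}[A fixed-point map]\label{lem:fixed}
For either cost, there is a polynomial-time constructible circuit with
parameter $\eps\in(0,1/N)$ that defines a Brouwer map whose fixed points
project to globally $\eps$-proper profiles.
\end{lemma}
\begin{proof}
The variables are a behavioral profile $s$ and numbers $q_{mm'}\in[0,1]$ for
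$m\ne m'$. Put
\[
 \tau_m=\eps\prod_{m'\ne m}\bigl(1-(1-\eps)q_{mm'}\bigr),\qquad
 b(h,a)=\tau_{h,a}+\Bigl(1-\sum_{a'}\tau_{h,a'}\Bigr)s(h,a).
\]
The profile $b$ is completely mixed, so the costs $c(m)=c(m;b)$ are computed
without division by zero. Let $\bar c_h=\sum_a s(h,a)c(h,a)$ and
$g_{h,a}=\max\{0,\bar c_h-c(h,a)\}$. The map is
\[
 q_{mm'}\mapsto\clip\bigl(q_{mm'}+c(m)-c(m')\bigr),\qquad
 s(h,a)\mapsto\frac{s(h,a)+g_{h,a}}{1+\sum_{a'}g_{h,a'}},
\]
with additional coordinates that record $b$.

Consider a fixed point. At each $h$, some action in the support of $s$ has
$g_{h,a}=0$. This forces $\sum_{a'}g_{h,a'}=0$, so $s$ uses only actions of
cost zero. Suppose that $c(m)>c(m')$, and that exactly $r$ actions cost at
most $c(m')$. Then $b(m)=\tau_m$. Each of these $r$ actions contributes a
factor $\eps$ to $\tau_m$, so $\tau_m\le\eps^{r+1}$. At most $r-1$ factors
in the product defining $\tau_{m'}$ differ from one, so
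$b(m')\ge\tau_{m'}\ge\eps^r$.
\end{proof}

\begin{lemma}[Distance to a limit]\label{lem:near}
There is a polynomial $p$ in the encoding length of $(\Gamma,\delta)$ such
that, for $0<\eps\le2^{-2^p}$, every globally $\eps$-proper profile is
within $\delta/2$ of a globally proper equilibrium.
\end{lemma}
\begin{proof}
We follow~\cite{EHMS14,HL18}. Let $Z_\eps$ be the set of globally
$\eps$-proper profiles. After clearing positive denominators, membership in
$Z_\eps$ is a Boolean combination of polynomially many polynomial
inequalities, with polynomially bounded degrees and coefficient lengths.
Consider the statement
\[
 \forall b\in Z_\eps\ \exists b^*\ \forall\eps'\in(0,1)\ \exists b'\in Z_{\eps'}:
 \quad\|b-b^*\|_\infty<\delta/2,\quad\|b'-b^*\|_\infty<\eps'.
\]
By compactness, it holds for all sufficiently small $\eps>0$. It has a
constant number of quantifier blocks. Quantifier
elimination~\cite[Chapter~14]{BPR06} therefore expresses it by signs of
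integer polynomials in $\eps$ whose degrees and coefficient lengths are
singly exponential. By Cauchy's bound, their positive roots exceed
$2^{-2^p}$ for a suitable polynomial $p$. The truth value is constant below
the least positive root.
\end{proof}

The next lemma uses the stable-basis procedure of~\cite[Section~7]{G26}.
Its input is a system $M(\eps)z=d(\eps)$, $z\ge0$, with densely encoded
integer polynomial entries, that is feasible for all $0<\eps<1$. In
polynomial time it returns rational functions that solve the system for all
sufficiently small $\eps>0$.

\begin{lemma}[One move per player]\label{lem:one}
If each player moves at most once on any path, a rational globally proper
equilibrium for ex ante costs can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\Pi$ be the convex hull of the permutations of
$\bigl((\eps/2)^j\bigr)_{j=1}^N$. Let $\calP$ be the set of profiles $b$
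such that $b\ge\tau$ for some $\tau\in\Pi$. It is nonempty because
$\sum_m\tau_m<1$. Player~1's payoff $U(b_1,b_2)$ is affine in each argument,
so
\[
 \Phi(b',b):=U(b_1',b_2)-U(b_1,b_2')=\sum_m\bigl(b(m)-b'(m)\bigr)L(m;b).
\]
The function $\Phi$ is biaffine and antisymmetric. By the minimax theorem,
some $b\in\calP$ satisfies $\Phi(b',b)\le0$ for all $b'\in\calP$. This $b$
minimizes $\sum_m b'(m)L(m;b)$ over $b'\in\calP$. Hence its vector $\tau$
minimizes the same linear function over $\Pi$, and $b(m)=\tau_m$ whenever
$L(m;b)>0$. If $L(m;b)>L(m';b)$, exchanging two coordinates shows that every
minimizing vertex of $\Pi$ has $\tau_m\le\eps\tau_{m'}$. The inequality
passes to convex combinations, which gives~\eqref{eq:rank}.

Represent $\Pi$ by doubly stochastic matrices. LP duality then turns
$\max_{b'\in\calP}\Phi(b',b)\le0$ into a linear system of polynomial size,
with entries of degree at most $N$ in $\eps$. Apply the stable-basis
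procedure and take the limits at zero of the bounded rational functions
$b(m)$.
\end{proof}

\subsection{A Separating Example}

Chance deals player~1 hand $A$ or hand $B$ with equal probability. Checking
ends the game with payoff zero. Betting loses $1$ with $A$ and $3$ with $B$.
After a bet, player~2 guesses the hand and wins one more unit if correct.

Let $t_A,t_B$ be the betting probabilities and $y$ the probability of
guessing $A$. The profiles $(t_A,t_B,y)=(\eta^2,\eta,\eta)$ are
extensive-form $\eta/(1-\eta)$-proper for $0<\eta<1/2$. In their limit,
player~2 attributes the bet to the hand for which it is the worse mistake.
In contrast, the conditional costs of betting are $1+y$ and $4-y$, and the
ex ante costs are half of these. Playerwise properness forces
$t_B\le\eps t_A$ for either cost, so player~2 must guess $A$.

\section{From Ranked Mistakes to Saddle Points}

An \emph{error system} consists of nonempty rational polytopes $X,Y$, given
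by linear inequalities, and a nonempty set $I=I_1\sqcup I_2$ of
\emph{errors}. Each error $m$ has rational affine functions $P_m$ and $Q_m$,
positive on $X$ and $Y$ respectively. For a distribution $\mu$ on $I$, let
\[
 \Psi_\mu(x,y)=\sum_{m\in I_2}\mu_mP_m(x)Q_m(y)-\sum_{m\in I_1}\mu_mP_m(x)Q_m(y).
\]
A \emph{solution} is a triple $(x,y,\mu)$, with $x\in X$ and $y\in Y$, such
that
\begin{enumerate}
\item[(S1)] $\mu$ is supported on the errors that minimize $P_m(x)Q_m(y)$;
\item[(S2)] $x$ maximizes $\Psi_\mu(\cdot,y)$ over $X$, and $y$ minimizes
$\Psi_\mu(x,\cdot)$ over $Y$.
\end{enumerate}

\begin{lemma}[Simulation]\label{lem:sim}
Given an error system, one can construct in polynomial time a game of the
kind described in Theorem~\ref{thm:ante} with the following property. In
every globally proper equilibrium for ex ante costs, designated action
probabilities give the coordinates $x,y$ of a solution. The coordinates are
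affinely rescaled, except that those ranging within $[0,1]$ are unchanged.
If $I_2=\varnothing$, playerwise properness suffices.
\end{lemma}
\begin{proof}
\emph{Construction.} Add a coordinate for the slack of each inequality. For
each error $m$, add coordinates $x_m$ and $y_m$ equal to $P_m$ and $Q_m$
divided by one large common constant. This division does not affect (S1) or
(S2). After rescaling the other coordinates as needed, we have
\[
 X=\{x\in[0,1]^{n_1}:Ex=d\},\qquad Y=\{y\in[0,1]^{n_2}:Fy=d'\}.
\]
Player~1 has a bit for each coordinate of $x$, a bit $u_j$ for each row of
$F$, and a bit $t_m$ for each $m\in I_1$. Player~2 has a bit for each
coordinate of $y$, a bit $v_j$ for each row of $E$, and a bit $t_m$ for each
$m\in I_2$. We use the name of a bit also for its probability of being one.
Let
\begin{equation}\label{eq:U}
 U=\sum_{m\in I_2}t_mx_my_m-\sum_{m\in I_1}t_mx_my_m
   -(2v-\one)^\top(Ex-d)+(2u-\one)^\top(Fy-d').
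\end{equation}
Expand $U$ into $T$ monomials, allowing zero coefficients so that every bit
occurs. Chance secretly selects a monomial uniformly. Each player in turn is
privately asked for the bits of that monomial that the player owns. A
monomial contains two bits of one player only in the forms $x_mt_m$ with
$m\in I_1$ and $y_mt_m$ with $m\in I_2$. In these cases $t_m$ is asked
second, and only if the first answer was one. Player~1 receives $T$ times
the coefficient if all answers are one, and zero otherwise.

The nodes at which a given bit is asked form one information set. The
owner's history is the same at all of them, so the game has perfect recall.
The expected payoff is $U$, which is affine in each bit. The difference
between the values of the two answers is therefore the corresponding partial
derivative of $U$ for player~1, or of $-U$ for player~2.

\emph{Feasibility.} Let $b^k$ be a sequence witnessing properness, and write
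limits without superscripts. Answering one at $t_m$ has ex ante cost
$x^k_my^k_m>0$, so $t^k_m\to0$. By~\eqref{eq:perfect}, for all large $k$,
we have $\partial_{x_i}U(b^k)\le0$ if $x_i<1$ and
$\partial_{x_i}U(b^k)\ge0$ if $x_i>0$. Thus
\begin{equation}\label{eq:vi}
 (x'-x)^\top\nabla_xU(b^k)\le0\qquad\text{for all }x'\in[0,1]^{n_1}.
\end{equation}
Letting $k\to\infty$ shows that $x$ minimizes $(2v-\one)^\top(Ex'-d)$ over
the cube. The minimum is at most zero because $X\ne\varnothing$. The same
argument applied to the bits $v$ shows that
$(2v-\one)^\top(Ex-d)=\|Ex-d\|_1$. Hence $x\in X$, and symmetrically
$y\in Y$.

\emph{The error distribution.} Pass to a subsequence on which
$t^k/\sum_mt^k_m$ converges to a distribution $\mu$. If
$x_my_m>x_{m'}y_{m'}$, then~\eqref{eq:rank} gives
$t^k_m\le\eps_kt^k_{m'}$ for large $k$, so $\mu_m=0$. This proves (S1), and
compares only actions of player~1 when $I_2=\varnothing$.

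For $x'\in X$ we have $E(x'-x)=0$. The term involving $v^k$ therefore
cancels \emph{exactly} in~\eqref{eq:vi}, however large it is relative to the
trembles. Divide what remains by $\sum_mt^k_m$ and take the limit. This gives
$\Psi_\mu(x',y)\le\Psi_\mu(x,y)$. The argument for $y$ is symmetric.
\end{proof}

\section{Ex Ante Costs: The Trembling Hand as a Teammate}

For fixed $\mu$, condition (S2) is a linear program. The difficulty is that
$\mu$ responds to $(x,y)$ through (S1). We use the errors of player~1 to add
convex terms to the payoff, and those of player~2 to add concave terms.

\subsection{Ranking the Actions of Both Players}

In a \emph{two-versus-two polymatrix game}, four agents independently choose
mixed strategies, whose concatenation is $z$. The function $f(z)$ is a sum
of terms $c\,z_iz_{i'}$, where $|c|\le1$ and the two coordinates belong to
different agents. Two agents receive $f$, and the other two receive $-f$.

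\begin{fact}[{\cite[Theorem~5.4]{APSY26}}]\label{fact:team}
For some inverse-polynomial $\gamma$, it is $\PPAD$-hard to find a profile
of a two-versus-two polymatrix game at which no agent gains more than
$\gamma$ by deviating.
\end{fact}

\begin{lemma}[Two teams]\label{lem:team}
Given such a game and $0<\gamma\le1$, one can construct an error system, in
time polynomial in the input and $1/\gamma$, whose every solution contains a
profile $z$ at which no agent gains more than $\gamma/2$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $f$ have $n\ge1$ terms. Since
$4c\,z_iz_{i'}=(cz_i+z_{i'})^2-(cz_i-z_{i'})^2$, we can write
\[
 f=\sum_{j\in\calB_1}\lambda_j^2-\sum_{j\in\calB_2}\lambda_j^2,
 \qquad|\calB_1|=|\calB_2|=n,
\]
where each $\lambda_j$ is linear, $|\lambda_j|\le1$, and
$\|\nabla\lambda_j\|_\infty\le1/2$. Set
\[
 H=3n+3,\qquad J=\lceil32n/\gamma\rceil,\qquad\eta=1/(2J^2).
\]
Give each block $j$ a variable $e_j\in[-H,H]$. The coordinates of $X$ are
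the strategies of the maximizing agents and the $e_j$ with $j\in\calB_2$.
The coordinates of $Y$ are the strategies of the minimizing agents and the
$e_j$ with $j\in\calB_1$.

For $j\in\calB_i$ and each multiple $s$ of $1/J$ in $[-1,1]$, put an error
$(j,s)$ in $I_i$. Put one more error, called $0$, in $I_1$. Define the affine
functions
\[
 g_{j,s}=e_j+s^2-2s\lambda_j=e_j+(s-\lambda_j)^2-\lambda_j^2,\qquad
 g_0=\sum_{j\in\calB_2}e_j-\sum_{j\in\calB_1}e_j .
\]
Split each as $g_m=g_m^X(x)+g_m^Y(y)$. Let $G\ge1$ bound the absolute values
and the coefficients of these parts. With $\rho=\eta/(2G^2)$, put
$P_m=1+\rho g_m^X$ and $Q_m=1+\rho g_m^Y$. These are positive, and
\[
 P_mQ_m=1+\rho\,\tilde g_m,\qquad\tilde g_m=g_m+\rho\,g_m^Xg_m^Y .
\]
The values and partial derivatives of $\tilde g_m$ are within $\eta/2$ of
those of $g_m$.

\emph{All blocks receive almost equal mass.} Fix a solution. Let
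$w_j=\sum_s\mu_{j,s}$ and $\theta=\min_mg_m$. By (S1), every error in the
support of $\mu$ has $g_m\le\theta+\eta$. Since $\min_sg_{j,s}$ is within $1$
of $e_j$,
\begin{equation}\label{eq:levels}
 e_j\ge\theta-1\ \text{ for all }j,\qquad e_j\le\theta+2\ \text{ if }w_j>0 .
\end{equation}
For the player who controls $e_j$, the marginal payoff of $e_j$, divided by
$\rho$, is within $\eta$ of $w_j-\mu_0$. This holds for both kinds of block.
Thus (S2) gives
\begin{equation}\label{eq:push}
 w_j>\mu_0+\eta\ \Rightarrow\ e_j=H,\qquad
 w_j<\mu_0-\eta\ \Rightarrow\ e_j=-H .
\end{equation}

Suppose that some $w_j>\mu_0+\eta$. Then $\theta\ge H-2$, and all the block
variables lie in $[H-3,H]$. Because $|\calB_1|=|\calB_2|$, it follows that
$g_0\le3n<H-2\le\theta$, a contradiction. Consequently
$1\le(2n+1)\mu_0+2n\eta$, which gives $\mu_0\ge1/(4n)>\eta$.

Now suppose that some $w_j<\mu_0-\eta$. Then $\theta\le-H+1$. A block of
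positive mass has its variable at most $-H+3$ by~\eqref{eq:levels}, and a
block of mass zero has its variable equal to $-H$ by~\eqref{eq:push}. Hence
$g_0\ge-3n$. But $\mu_0>0$ requires $g_0\le\theta+\eta\le-H+2<-3n$, again a
contradiction. Therefore $|w_j-\mu_0|\le\eta$ for every $j$.

\emph{The trembles reproduce the gradient of $f$.} If $\mu_{j,s}>0$, compare
$s$ with the grid point nearest to $\lambda_j$. This gives
$(s-\lambda_j)^2\le1/(4J^2)+\eta\le1/J^2$, and so
\[
 \Bigl|\sum_s\mu_{j,s}\,s-\mu_0\lambda_j\Bigr|\le w_j/J+\eta .
\]
Since $\nabla_zg_{j,s}=-2s\nabla\lambda_j$ and $\nabla_zg_0=0$, summing over
the blocks yields
\[
 \bigl\|\rho^{-1}\nabla_z\Psi_\mu-\mu_0\nabla f\bigr\|_\infty
 \le1/J+(2n+1)\eta\le2/J .
\]
A unilateral deviation changes $z$ by at most $2$ in $\ell_1$ norm. Both $f$
and $\Psi_\mu$ are affine along it, and by (S2) it does not improve
$\Psi_\mu$ for the deviator's side. The deviator therefore gains at most
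$4/(J\mu_0)\le16n/J\le\gamma/2$.
\end{proof}

\subsection{Ranking the Actions of One Player}

\begin{fact}[\cite{FGHS24}]\label{fact:qp}
Given a rational quadratic polynomial $f$ and $\gamma>0$ in binary, it is
$\CLS$-hard to find $z\in[0,1]^n$ such that $\partial_if(z)\le\gamma$
whenever $z_i<1$, and $\partial_if(z)\ge-\gamma$ whenever $z_i>0$.
\end{fact}

By scaling $f$ and $\gamma$, we may assume that the absolute values of the
coefficients of $f$ sum to at most one. This problem calls for exponential
precision, so a grid of errors is too large. We use the curvature of
$1/P_m$ instead.

\begin{lemma}[One trembling player]\label{lem:qp}
Given such an $f$ and a rational $\eta\in(0,1)$ in binary, one can construct
in polynomial time an error system with $I_2=\varnothing$ whose every
solution contains a point $z^*\in[0,1]^n$ satisfying
\[
 \nabla f(z^*)^\top(z-z^*)\le(2n+3)\sqrt\eta\qquad\text{for all }z\in[0,1]^n .
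\]
\end{lemma}
\begin{proof}
\emph{The concave part.} Let $\phi(z)=f(z)-2\|z\|_2^2$. Rewrite each cross
term using
\[
 c\,z_iz_j=\tfrac{|c|}2\bigl(z_i^2+z_j^2-(z_i-\operatorname{sgn}(c)z_j)^2\bigr).
\]
This expresses $\phi$ as an affine function minus a nonnegative combination
of squares. After rescaling, $\phi$ is an affine function plus a nonnegative
combination of terms $s(1-s)$, where $s$ is an affine form with values in
$[0,1]$.

We approximate each such term by the tent-map expansion used
in~\cite{Y17}. Put $r_0=s$, and introduce variables with
$0\le r_k\le\min\{2r_{k-1},2-2r_{k-1}\}$ for $1\le k\le J$. Since $2r-r^2$
increases on $[0,1]$,
\[
 r_{k-1}(1-r_{k-1})\ge\tfrac14r_k+\tfrac14r_k(1-r_k),
\]
with equality when $r_k$ attains its upper bound. Hence the maximum of
$\sum_{k=1}^J4^{-k}r_k$ lies in $[s(1-s)-4^{-J},\,s(1-s)]$. For polynomially
large $J$, we obtain a polytope $X$ of points $x=(z,r)$, projecting onto
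$[0,1]^n$, and an affine function $\lambda$ such that
\begin{equation}\label{eq:lp}
 \phi(z)-\eta\le\max_{r:(z,r)\in X}\lambda(z,r)\le\phi(z).
\end{equation}

\emph{The errors.} Use $2n+1$ errors, with $P_{i,\pm}=1\pm\rho z_i$ and
$P_0=1-\rho^2\lambda$. Choose $\rho>0$ small enough that all $P_m$ lie in
$[0.9,1.1]$. Let
\[
 Y=\Bigl\{y\in[1/2,3/2]^{2n+1}:\sum_my_m=2n+1\Bigr\},\qquad Q_m=y_m .
\]
Fix a solution $(x^*,y,\mu)$, and write $p_m=P_m(x^*)$ and
$\theta=\min_mp_my_m$. Some coordinate of $y$ is at most one, so
$\theta\le1.1$. Every error in the support of $\mu$ therefore has
$y_m=\theta/p_m<3/2$. By (S2), $y$ maximizes $\sum_m\mu_mp_my_m$. It follows
that every error with $y_m>1/2$ is in the support, since otherwise weight
could profitably be moved from it to a supported error. In particular, an
error with $y_m\ge1$ is supported, so $\theta\ge0.9$. Thus every $y_m$
exceeds $1/2$, all errors are supported, and no bound on $y$ is active. We
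conclude that $y_m=\theta/p_m$ and that $\mu_mp_m$ is independent of $m$.

The products $\mu_my_m$ are therefore proportional to $p_m^{-2}$, and $x^*$
minimizes $\sum_mP_m(x)/p_m^2$ over $X$. Equivalently, $x^*$ maximizes
\[
 \lambda(z,r)+g^\top z,\qquad\text{where }
 g_i=\frac{4z_i^*\,p_0^2}{\bigl(1-\rho^2(z_i^*)^2\bigr)^2}.
\]
We can fix $\rho$ in advance, with polynomial bit length, so that
$\|g-4z^*\|_1\le\eta$. By~\eqref{eq:lp}, every $z'$ in the cube then
satisfies $\phi(z')-\phi(z^*)+4(z^*)^\top(z'-z^*)\le2\eta$. This rearranges
to
\[
 f(z')-f(z^*)\le2\|z'-z^*\|_2^2+2\eta .
\]
Take $z'=z^*+\sqrt\eta\,(z-z^*)$. The right side is at most $(2n+2)\eta$,
and the left side is at least
$\sqrt\eta\,\nabla f(z^*)^\top(z-z^*)-\eta$.
\end{proof}

\section{Conditional Costs: Arithmetic in Signaling Games}

A conditional cost has a reach probability in its denominator. One type of
player~1 can change this denominator through nodes where all payoffs are
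zero. It thereby affects the ranking of two mistakes while remaining
indifferent to both.

For $z\in[0,1]^n$, write $z_v^{(1)}=z_v$ and $z_v^{(0)}=1-z_v$.

\begin{lemma}[A signaling comparator]\label{lem:signal}
Let $R>0$ be rational. For $1\le v\le n$ and $j\in\{0,1\}$, let $A_{v,j}$ be
a rational affine function that is positive on $[0,1]^n$. One can construct
in polynomial time a zero-sum binary signaling game with the following
property. In every $K$-coarse playerwise proper equilibrium for conditional
costs, the probabilities $z_v$ with which the types take action one satisfy
\begin{equation}\label{eq:compare}
 \frac{R+z_v^{(1-j)}}{A_{v,1-j}(z)}>K\,\frac{R+z_v^{(j)}}{A_{v,j}(z)}
 \quad\Longrightarrow\quad z_v^{(j)}=1 .
\end{equation}
\end{lemma}
\begin{proof}
Each $A_m$, for $m=(v,j)$, equals its positive minimum over the cube plus a
nonnegative combination of the $z_u^{(a)}$. Distribute that minimum evenly
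over the $n$ identities $z_u^{(0)}+z_u^{(1)}=1$. This gives
\[
 A_m(z)=\sum_{u,a}w_{m,u,a}\,z_u^{(a)},\qquad w_{m,u,a}>0 .
\]
Let $W$ be the sum of all these weights.

Chance draws a type $u$ uniformly, and player~1 chooses $a\in\{0,1\}$.
Signal $m$ is sent with probability $w_{m,u,a}/W$. With the remaining
probability the game ends with payoff zero. On signal $m=(v,j)$, player~2
either passes or errs. Passing pays zero, and so does erring when $u\ne v$.
When $u=v$, erring pays player~1 the amount $(R+\one[a=j])/w_{m,v,a}$.

If $t_m$ is the probability of erring on $m$, the expected payoff is
\[
 U=\frac1{nW}\sum_{v,j}t_{v,j}\bigl(R+z_v^{(j)}\bigr).
\]
Signal $m$ has probability $A_m(z)/(nW)$, so the conditional cost of erring
on $(v,j)$ is $(R+z_v^{(j)})/A_{v,j}(z)$. Suppose that the strict inequality
in~\eqref{eq:compare} holds at the limit of a witnessing sequence. By
continuity it holds for large $k$, and hence
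$t^k_{v,1-j}\le\eps_kt^k_{v,j}<t^k_{v,j}$. Action $j$ is then strictly better
for type $v$, and~\eqref{eq:perfect} gives $z_v^{(j)}=1$.
\end{proof}

\subsection{Exact Equations}

A \emph{ratio system} has one equation
$z_v=\clip\bigl(N_v(z)/D_v(z)\bigr)$ for each variable. Here $N_v$ and $D_v$
are rational affine functions, and $D_v$ is positive on the cube.

\begin{lemma}[Division]\label{lem:ratio}
Given a ratio system, one can construct in polynomial time a zero-sum binary
signaling game in which $z$ solves the system at every playerwise proper
equilibrium for conditional costs.
\end{lemma}
\begin{proof}
Choose a rational $R$ exceeding every $|N_v/D_v|$ on the cube. Apply
Lemma~\ref{lem:signal} with $K=1$ and
\[
 A_{v,1}=RD_v+N_v,\qquad A_{v,0}=(R+1)D_v-N_v .
\]
Put $\xi=N_v(z)/D_v(z)$. The conditional costs at $(v,1)$ and $(v,0)$,
multiplied by $D_v(z)$, are
\[
 \frac{R+z_v}{R+\xi}\qquad\text{and}\qquad\frac{R+1-z_v}{R+1-\xi}.
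\]
If $z_v<\xi$, the first is below one and the second is above one, so $z_v=1$.
Likewise $z_v>\xi$ forces $z_v=0$. In every case $z_v=\clip(\xi)$.
\end{proof}

Ratio systems can also multiply. Given variables $z,z'$, add the equations
\begin{equation}\label{eq:mult}
 q=\frac{1-z'}{1+z'},\qquad q'=\frac z{1+q},\qquad q''=2q'-z .
\end{equation}
Then $q'=z(1+z')/2$ and $q''=zz'$. All three values lie in $[0,1]$, so
clipping has no effect.

\begin{fact}[\cite{EY10}]\label{fact:nash}
Approximating a Nash equilibrium of a three-player strategic-form game is
$\FIXPa$-complete.
\end{fact}

\begin{lemma}[Three-player games]\label{lem:nash}
Given a three-player strategic-form game, one can construct in polynomial
time a ratio system whose every solution projects to a Nash equilibrium.
\end{lemma}
\begin{proof}
Normalize payoffs to $[0,1]$. Introduce a variable $x_{i,a}$ for each player
$i$ and action $a$, and form pairwise products by~\eqref{eq:mult}. The
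expected payoff of action $a$ to player $i$ is linear in these products. Let
$\pi_{i,a}$ be its clipped value, and add
\[
 x_{i,a}=\clip\Bigl(x_{i,a}+\frac{1+\pi_{i,a}}3-\nu_i\Bigr),\qquad
 \nu_i=\clip\Bigl(\nu_i+\sum_ax_{i,a}-1\Bigr).
\]
If $\sum_ax_{i,a}>1$, then $\nu_i=1$ and every $x_{i,a}=0$. If the sum is
below one, then $\nu_i=0$ and every $x_{i,a}=1$. Both cases are
contradictory. Thus each $x_i$ is a distribution, and $\pi_{i,a}$ is the true
expected payoff. If $x_{i,a}>0$ and $a'\ne a$, then $x_{i,a'}<1$, so
$(1+\pi_{i,a'})/3\le\nu_i\le(1+\pi_{i,a})/3$. Every action in the support is
therefore a best response.
\end{proof}

\subsection{Coarse Comparisons}

An instance of \textsc{Pure-Circuit} is a possibly cyclic circuit in which
each node is the output of exactly one gate. A solution assigns values in
$\{0,1,\bot\}$ to the nodes, subject to two rules. A \textsc{Nor} gate
outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
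A \textsc{Purify} gate has one input and two outputs. At least one output
lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

\begin{fact}[{\cite[Theorem~2.1]{DFHM22}}]\label{fact:pure}
\textsc{Pure-Circuit} is $\PPAD$-complete.
\end{fact}

\begin{lemma}[Coarse gates]\label{lem:coarse}
Let $\beta=1/(4K)$ and $\delta=\beta^4/4$. Then \textsc{Pure-Circuit} reduces
to approximating within $\delta$ a $K$-coarse playerwise proper equilibrium,
for conditional costs, of a zero-sum binary signaling game.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:signal} with $R=1$ and one type per node. The numerators
in~\eqref{eq:compare} lie in $[1,2]$, so type $v$ surely takes action $j$
whenever $A_{v,1-j}<2\beta A_{v,j}$. Decode an approximate probability as $0$
if it is at most $\delta$, as $1$ if it is at least $1-\delta$, and as $\bot$
otherwise. Exact zeros and ones are decoded correctly. A node decoded as $0$
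has $z_u\le\beta^4/2$, and a node decoded as $1$ has $z_u>1/2$.

For a \textsc{Nor} gate with inputs $u,u'$ and output $v$, set
$A_{v,1}=\beta$ and $A_{v,0}=\beta^2+z_u+z_{u'}$. If both inputs decode as
$0$, then $A_{v,0}<2\beta^2$ and $z_v=1$. If either decodes as $1$, then
$A_{v,0}>1/2$ and $z_v=0$.

For a \textsc{Purify} gate with input $u$ and outputs $v,v'$, set
\[
 A_{v,1}=\beta^2+z_u,\quad A_{v,0}=\beta,\qquad
 A_{v',1}=\beta^4+z_u,\quad A_{v',0}=\beta^3 .
\]
Then $z_v=0$ if $z_u<\beta^2$, and $z_v=1$ if $z_u>1/2$. Also $z_{v'}=0$ if
$z_u<\beta^4$, and $z_{v'}=1$ if $z_u\ge\beta^2$. Thus inputs decoded as $0$
or $1$ are copied, and at least one output is always pure.
\end{proof}

\section{Proofs of the Theorems and Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:fixed}, Brouwer's theorem, and compactness give a globally
proper equilibrium, which is also playerwise proper. For membership in
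$\FIXPa$, generate the number $\eps$ of Lemma~\ref{lem:near} inside the
circuit by repeated squaring, and approximate a fixed point within
$\delta/2$. The last assertion is Lemma~\ref{lem:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ante}]
For (a), compose Lemmas~\ref{lem:team} and~\ref{lem:sim}. An approximation
of the equilibrium gives the coordinates of $z$ within $\delta$. Clip them
and renormalize the four mixed strategies. Deviation gains change by at most
$\delta$ times a polynomial in the input size. An inverse-polynomial
$\delta$ therefore solves the problem of Fact~\ref{fact:team}.

For (b), assume $\gamma\le1$ and put $\delta=\gamma/7$. Compose
Lemmas~\ref{lem:qp} and~\ref{lem:sim}, choosing $\eta$ so that
$(2n+3)\sqrt\eta=\delta^2$. Given an approximation of $z^*$ within $\delta$,
round each coordinate within $2\delta$ of an endpoint to that endpoint. The
result $z$ is within $3\delta$ of $z^*$. If $z_i<1$, then $1-z_i^*>\delta$,
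so Lemma~\ref{lem:qp} gives $\partial_if(z^*)\le\delta$. Each partial
derivative of $f$ is $2$-Lipschitz in $\ell_\infty$, and hence
$\partial_if(z)\le7\delta=\gamma$. The case $z_i>0$ is symmetric, so $z$
solves the problem of Fact~\ref{fact:qp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Fact~\ref{fact:nash} and Lemmas~\ref{lem:ratio} and~\ref{lem:nash} give
hardness for playerwise properness, and hence for global properness.
Membership follows from Theorem~\ref{thm:upper}. For (b), compute $z^d$
using~\eqref{eq:mult} and add the equation $z=\clip(z+1/2-z^d)$. Its only
solution is $2^{-1/d}$, and Lemma~\ref{lem:ratio} supplies the game.
Part (c) follows from Fact~\ref{fact:pure} and Lemma~\ref{lem:coarse}.
\end{proof}

\paragraph{What the Lower Bounds Use.}
The reductions need only two properties of a witnessing sequence. The first
is Selten's condition~\eqref{eq:perfect}. The second is that, among the pairs
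being compared, an action with a strictly greater \emph{limiting} cost
becomes infinitely less likely. No particular rate is used. The lower bounds
therefore hold for every refinement with these two properties. By
Theorem~\ref{thm:cond}(c), the conditional problem remains $\PPAD$-hard even
if the algorithm may multiply the costs at each information set by a factor
of its choice in $[1,K]$.

\paragraph{Scope and Limitations.}
These are worst-case bounds for reaching a point near an equilibrium. For
ex ante costs, a gap remains between the lower bounds and membership in
$\FIXPa$. We also do not determine the complexity of extended proper
equilibrium of the agent normal form when the scaling vector of Milgrom and
Mollner is unrestricted. Theorem~\ref{thm:upper} solves that problem when
each player moves at most once. For deeper trees, Theorem~\ref{thm:ante}
shows that no polynomial-time algorithm can handle a prescribed scaling
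vector unless $\PPAD$ is solvable in polynomial time.

\end{document}
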